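# The Capacity for Long-Run Influence in Multi-Agent Reinforcement Learning with Noisy Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much long-run influence a population of agents can exert through a shared state. Consider a game with at most $S$ states, rewards in $[0,1]$, a stationary policy with mixing time or discount horizon $\tau$, and a fixed level of independent noise on each agent's action. Let $D_i$ be the largest impact that agent $i$ has on any agent through future states. We prove that, for every number of agents, $\sum_i D_i^2$ is at most a constant times

$$
B(S,\tau)=\begin{cases}S^2\,\bigl(1+\log(\tau/S^2)\bigr),&S^2\le\tau,\\ 2\tau\log S/\log\tau,&S^2\ge\tau.\end{cases}
$$

Together with $D_i^2=O(\min\{S^2,\tau\})$, this characterizes the attainable vectors $(D_i)$ up to constant factors. We then consider $N$ agents who play noisy prisoner's dilemmas in pairs and share one public memory with $S$ states. When $S$ and $\tau$ exceed a constant, the largest population that can cooperate in a stationary equilibrium has size $\Theta(B(S,\tau))$. For $\tau=N^2$, for example, $\Theta(\sqrt{N/\log N})$ states are necessary and sufficient. We also bound the effect of arbitrary unilateral policy changes when every policy mixes in time $\tau$.

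## 1 Introduction

An agent in multi-agent reinforcement learning (MARL) can affect others by changing their current rewards or by changing the state. The second kind of influence is what distinguishes a Markov game from a sequence of one-step games. It is also the only reason for a selfish agent to forgo an immediate gain.

The paper *Detecting Influence Structures in Multi-Agent Reinforcement Learning* (Anonymous, n.d.) quantifies influence by the total impact measurement (TIM). This is the stationary average of the range of one agent's state-action function over another agent's action. That paper shows that TIM can be approximated online and is continuous in the policy. Part of its motivation is the observation that many dependencies can be ignored in practice. It does not determine which influence structures can occur, or why most dependencies should be weak.

We answer these questions for influence through the state, assuming finitely many states, bounded rewards, stationary policies, and independent action noise. Our contributions are as follows.

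1. **A capacity law.** The agents' squared delayed impacts sum to $O(B(S,\tau))$, and each is $O(\min\{S^2,\tau\})$. Every profile satisfying these two constraints occurs up to constant factors (Theorems 5.1 and 5.2).
2. **Arbitrary deviations.** If every policy mixes in time $\tau$, only $O(\min\{S^2,\tau\}\log(S\tau)/\varepsilon^2)$ agents can move the stationary distribution by more than $\varepsilon$. Myopic equilibrium play is an $\varepsilon$-best response for all but this many agents (Theorem 5.4 and Corollary 6.1).
3. **A threshold for cooperation.** In paired prisoner's dilemmas, stationary equilibria have almost no cooperation when $N\gg B(S,\tau)$. When $N\ll B(S,\tau)$ and $S,\tau$ exceed a constant, a suitable public memory supports an exact equilibrium with almost full cooperation (Theorem 6.2).

The constants may depend on the noise level and, in the third result, on the payoffs and the target cooperation rate. They never depend on $N$, $S$, or $\tau$.

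## 2 Related Work

Influence has been used in MARL to organize coordination (Guestrin et al., 2002), to shape rewards (Jaques et al., 2019), and to guide exploration (Wang et al., 2020). We use the measurement of Anonymous (n.d.) and study its possible values.

That noise makes most members of a large population negligible was shown by Fudenberg et al. (1998) and Al-Najjar & Smorodinsky (2000). Pai et al. (2014) give quantitative versions based on differential privacy. The closest work is that of Sugaya & Wolitzky (2023; 2026). In repeated games with independent noise, they show that cooperation fails when the per-capita channel capacity of monitoring is much smaller than the discount rate. They prove a near converse, and much stronger restrictions for co-linear equilibria.

Viewed as a signal, the next state has capacity at most $\log S$, so their condition reads $N=O(\tau\log S)$ here. They allow unlimited memory and limit the information per step. We limit the memory and let the transition depend on every executed action. In our setting, $B(S,\tau)$ improves on $\tau\log S$ by a factor of order at least $\log\tau$. For fixed $S$, it replaces linear growth in $\tau$ by logarithmic growth, without any symmetry or co-linearity assumption. To our knowledge, the sharp dependence on the number of states is new.

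Our proofs use several existing ideas. Mixing-free sensitivity bounds for a single perturbation are known (O'Cinneide, 1993; Thiede et al., 2015), and Lemma A.2 is a variant of the resistance and hitting-time inequalities of Foster (1949) and Tetali (1999). Lemma A.3 combines an information inequality (Russo & Zou, 2016) with the entropy increments that Benjamini et al. (2015) use to control harmonic functions. Our constructions update the state only on rare observations, as in Hellman & Cover (1970). They move continuation values tangentially to a circle, following Fudenberg et al. (1994).

## 3 Background

Throughout, $S\ge2$ is an integer, $\tau\ge4$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.1 Multi-Agent MDP

There are $N$ agents with finite action sets $\mathcal A^i$, a state space $\mathcal S$ with $|\mathcal S|\le S$, a transition kernel $P(s'|s,a)$, and rewards $R^j(s,a)\in[0,1]$. A joint policy $\pi(s,a)=\prod_i\pi^i(s,a^i)$ induces a kernel $P_\pi$ on states. Any finite public memory used by the agents counts as part of the state.

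**Assumption 3.1 (Mixing).** The kernel $P_\pi$ is irreducible, and for all $s,s'$,

$$
\sum_{t\ge0}\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_{\rm TV}\le\tau .
$$

An ergodic chain satisfies this whenever $\tau\ge 2t_{\rm mix}$. Let $d_\pi$ be the stationary distribution. Unless stated otherwise, expectations refer to the stationary process $(s_t,a_t)_{t\ge0}$. Define

$$
r^j(s)=\sum_a\pi(s,a)R^j(s,a),\qquad J^j=\mathbb E\,r^j(s_0),\qquad h^j=\sum_{t\ge0}P_\pi^t(r^j-J^j).
$$

The function $h^j$ is the *bias* of $r^j$. It satisfies $|h^j|\le\tau$ and $(I-P_\pi)h^j=r^j-J^j$. Writing $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, the state-action function is

$$
Q^j=R^j-J^j+Ph^j. \tag{1}
$$

We call $\pi$ an *equilibrium* if no agent $i$ can increase $J^i$ by changing its own policy.

**Assumption 3.2 (Independent action noise).** Given $(s,a)$, the agents execute independent actions $y^i\sim q^i(\cdot|s,a^i)$ from finite sets. The law of the next state depends only on $(s,y)$. For some $\eta>0$,

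$$
q^i(\cdot|s,a^i)\ge\eta\,q^i(\cdot|s,\hat a^i)\qquad\text{for all }i,s,a^i,\hat a^i .
$$

This covers actuator errors and uniform exploration. Our constructions use binary actions that are flipped with probability $\theta\in(0,1/2)$, so that one can take $\eta=\theta$.

The discounted setting is a special case. Given a discount factor $\gamma=1-1/\tau$, restart the game from its initial distribution with probability $1/\tau$ at each step, and delete unreachable states. This preserves Assumption 3.2, and under that assumption every policy then satisfies Assumption 3.1. The average reward of a policy equals its normalized discounted return. Its bias equals its discounted value function up to an additive constant.

### 3.2 Convex Concentration

We use the following form of the convex distance inequality (Talagrand, 1995, Section 4.1).

**Theorem 3.3.** Let $\xi$ have independent coordinates in $[-1,1]$, and let $\mathcal K\subset\mathbb R^N$ be closed and convex with $\mathbb P(\xi\in\mathcal K)>0$. Then

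$$
\mathbb E\exp\bigl(\operatorname{dist}(\xi,\mathcal K)^2/16\bigr)\le 1/\mathbb P(\xi\in\mathcal K).
$$

## 4 Influence Profiles

### 4.1 Immediate and Delayed Impact

For a function $F(s,a)$, let

$$
\operatorname{osc}_iF(s,a)=\max_{\hat a^i}F(s,a^{-i},\hat a^i)-\min_{\hat a^i}F(s,a^{-i},\hat a^i).
$$

**Definition 4.1 (Impacts).** The total, immediate, and delayed impacts of agent $i$ on agent $j$ are

$$
TI^{i\to j}=\mathbb E\operatorname{osc}_iQ^j,\qquad II^{i\to j}=\mathbb E\operatorname{osc}_iR^j,\qquad DI^{i\to j}=\mathbb E\operatorname{osc}_i(Ph^j),
$$

where the functions are evaluated at $(s_0,a_0)$. The *influence profile* is the vector with entries $D_i=\max_jDI^{i\to j}$.

The first quantity is the TIM of Anonymous (n.d.). Equation 1 gives

$$
|TI^{i\to j}-II^{i\to j}|\le D_i. \tag{2}
$$

If rewards depend only on the state, then $D_i=\max_jTI^{i\to j}$. Immediate impacts obey no bound on their sum that is independent of $N$, because every agent may control its own reward.

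### 4.2 The Influence Capacity

**Definition 4.2 (Capacity).** Let

$$
m=\min\{S^2,\tau\},\qquad \ell=1+\log\frac{\tau}{m},\qquad k=\frac{\log S^2}{\log m}.
$$

The *influence capacity* is $B=B(S,\tau)=m\ell k$.

This agrees with the formula in the abstract. In our constructions, the state consists of about $k$ counters. One counter can give an agent a squared impact of order $m$. By moving only on rare events, it can do so for about $\ell$ agents at once.

## 5 Influence Capacity in the Average Reward Setting

All proofs are in Appendix A.

### 5.1 The Attainable Profiles

**Theorem 5.1.** Under Assumptions 3.1 and 3.2,

$$
\max_iD_i^2\le\frac{C}{\eta^2}\,m
\qquad\text{and}\qquad
\sum_{i=1}^ND_i^2\le\frac{C}{\eta^2}\,B(S,\tau).
$$

Each agent's influence may be measured on a different target. By Equation 2, all but $CB/(\eta\varepsilon)^2$ rows of the TIM matrix therefore agree with the immediate impacts to within $\varepsilon$ in every entry.

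Up to constants, there are no further constraints on the profile.

**Theorem 5.2.** Fix $\theta\in(0,1/2)$. Let $x\in[0,\infty)^N$ satisfy $\max_ix_i^2\le m$ and $\sum_ix_i^2\le B(S,\tau)$. There is a game with at most $S$ states, binary actions flipped with probability $\theta$, restart probability $1/\tau$, and rewards depending only on the state, together with a joint policy, such that

$$
\frac{1-2\theta}{C}\,x_i\le D_i\le Cx_i\qquad\text{for every }i.
$$

The noise assumption cannot be dropped from Theorem 5.1. If the next state is the parity of $N$ uniform binary actions and the reward equals the state, then every $D_i$ is one. For policy gradients, however, the agents' own randomization is enough.

**Corollary 5.3.** Suppose that Assumption 3.1 holds, that rewards depend only on the state, and that each agent $i$ uses a tabular softmax policy with parameters $\vartheta^i$. Without any assumption of action noise,

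$$
\sum_i\max_j\|\nabla_{\vartheta^i}J^j\|_1^2\le C\,B(S,\tau).
$$

### 5.2 Influence under Policy Changes

TIM describes the effect of changing one action. An agent that deviates persistently might steer the system to states where it is more powerful. To account for this, define

$$
G_i=\sup_{\sigma^i}\|d_{(\sigma^i,\pi^{-i})}-d_\pi\|_{\rm TV},
$$

where $\sigma^i$ ranges over all stationary policies of agent $i$.

**Theorem 5.4.** Suppose that Assumption 3.2 holds and that every joint policy satisfies Assumption 3.1. Then, for every $\pi$,

$$
\sum_iG_i^2\le\frac{C}{\eta^2}\,m\log(S\tau).
$$

Since agent $i$ faces a finite MDP, history-dependent deviations cannot raise the long-run frequency of any set of states by more than $G_i$ either. At a fixed flip probability, the bound is tight up to a constant for large $S$ and $\tau\ge S^3$ (Remark A.6).

## 6 Equilibria and Cooperation

### 6.1 Myopic Play

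Define the one-step regret of agent $i$ by

$$
\operatorname{Reg}_i=\mathbb E\Bigl[\max_{\hat a^i}R^i(s_0,\pi^{-i},\hat a^i)-r^i(s_0)\Bigr],
$$

where an argument $\pi^{-i}$ means that the other agents' actions are averaged. Call $\pi$ *myopic* if, in every state $s$, it plays a Nash equilibrium of the one-step game $R(s,\cdot)$.

**Corollary 6.1.**

(a) Under the assumptions of Theorem 5.1, if $\pi$ is an equilibrium, then $\sum_i\operatorname{Reg}_i^2\le CB/\eta^2$.

(b) Under the assumptions of Theorem 5.4, if $\pi$ is myopic, then at most $Cm\log(S\tau)/(\eta\varepsilon)^2$ agents can increase their average reward by more than $\varepsilon$.

### 6.2 Paired Prisoner's Dilemmas

Let $N$ be even and give each agent $i$ a fixed partner $i'$. Action $1$ is cooperation, action $0$ is defection, and

$$
R^i(a)=c+b\,a^{i'}-c\,a^i,\qquad 0<c<b,\quad b+c\le1.
$$

The state is a public memory that has no direct effect on rewards. It is updated from the bits $y^i$, each of which differs from $a^i$ independently with probability $\theta\in(0,1/2)$.

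An *$(S,\tau)$-protocol* consists of at most $S$ states, a randomized update rule, and a joint policy satisfying Assumption 3.1. Its *cooperation rate* is $N^{-1}\sum_i\mathbb P(a_0^i=1)$.

**Theorem 6.2.** For every $\varepsilon\in(0,1)$ there is $K_0=K_0(b,c,\theta,\varepsilon)$ such that the following hold.

(a) If $N\ge K_0B(S,\tau)$, every equilibrium $(S,\tau)$-protocol has cooperation rate at most $\varepsilon$.

(b) If $S,\tau\ge K_0$ and $N\le B(S,\tau)/K_0$, some equilibrium $(S,\tau)$-protocol with deterministic policies has cooperation rate at least $1-\varepsilon$.

The protocol in (b) restarts with probability $1/\tau$. Both parts thus also apply to public $S$-state automata in the repeated game with discount factor $1-1/\tau$, using the discounted cooperation rate. For a fixed target rate in $(0,1)$ and $N\to\infty$, the theorem gives the following requirements.

| Given | Necessary and sufficient |
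|---|---|
| $\tau=N^\alpha$ with fixed $0<\alpha<1$ | $\log S=\Theta(N^{1-\alpha}\log N)$ |
| $\tau=N^\alpha$ with fixed $\alpha>1$ | $S=\Theta(\sqrt{N/\log N})$ |
| fixed $S\ge K_0$ | $\log\tau=\Theta(N)$ |

## 7 Final Remarks

Under independent action noise, the single quantity $B(S,\tau)$ governs both the total delayed influence in a finite Markov game and the population size at which a shared memory stops supporting cooperation.

Our results concern policies that are stationary in a shared state, and they do not cover additional private memories. We have not optimized the dependence on $\eta$. We also do not determine the optimal logarithmic factor in Theorem 5.4 when $\tau<S^3$.

## Reproducibility Statement

The results are theoretical. Appendix A proves them from Theorem 3.3 and standard facts about probability, entropy, and finite MDPs.

## References

N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.

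Anonymous. Detecting influence structures in multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

D. Fudenberg, D. Levine, and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 62, 1994.

D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory*, 79, 1998.

C. Guestrin, M. Lagoudakis, and R. Parr. Coordinated reinforcement learning. In *ICML*, 2002.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

N. Jaques et al. Social influence as intrinsic motivation for multi-agent deep reinforcement learning. In *ICML*, 2019.

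C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

M. M. Pai, A. Roth, and J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 91, 2023.

T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

P. Tetali. Design of on-line algorithms using hitting times. *SIAM Journal on Computing*, 28, 1999.

E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

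T. Wang, J. Wang, Y. Wu, and C. Zhang. Influence-based multi-agent exploration. In *ICLR*, 2020.

## A Proofs for the Capacity and Equilibrium Statements

### A.1 Auxiliary Results

Write $\|f\|_{1,d}=\sum_sd_\pi(s)|f(s)|$. We call a finitely valued random vector $\xi\in[-1,1]^N$ a *score vector* if there is a finitely valued random variable $\omega$, determining $s_0$, such that:

- given $\omega$, the coordinates of $\xi$ are independent and have mean zero;
- given $s_1$, the sequence $(s_t)_{t\ge1}$ is independent of $(\omega,\xi)$.

In particular, $\mathbb E[\xi\mid s_0]=0$.

**Lemma A.1.** Under Assumption 3.2, for any functions $f_1,\dots,f_N$ on $\mathcal S$ there is a score vector such that, for every $i$,

$$
\mathbb E\operatorname{osc}_i(Pf_i)\le\frac4\eta\,\mathbb E[\xi_if_i(s_1)].
$$

*Proof.* Take $\omega=(s_0,a_0)$ and let $y$ be the action executed at time $0$. Put

$$
F_i=\mathbb E[f_i(s_1)\mid\omega,y^i]-\mathbb E[f_i(s_1)\mid\omega].
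$$

The first term depends only on $(s_0,a_0^{-i},y^i)$. Replacing $a_0^i$ by $\hat a^i$ changes only the law of $y^i$, and multiplies each of its probabilities by at most $1/\eta$. Hence

$$
|Pf_i(s_0,a_0^{-i},\hat a^i)-Pf_i(s_0,a_0)|\le\eta^{-1}\,\mathbb E[\,|F_i|\mid\omega].
$$

It follows that $\mathbb E\operatorname{osc}_i(Pf_i)\le2\eta^{-1}\mathbb E|F_i|$. Set

$$
\xi_i=\tfrac12\bigl(\operatorname{sgn}F_i-\mathbb E[\operatorname{sgn}F_i\mid\omega]\bigr).
$$

Each $\xi_i$ is a function of $(\omega,y^i)$, so $\xi$ is a score vector. Finally, $\mathbb E[\xi_if_i(s_1)]=\mathbb E[\xi_iF_i]=\frac12\mathbb E|F_i|$. □

**Lemma A.2.** Let $P_\pi$ be irreducible. There is a function $\rho:\mathcal S^2\to[0,\infty)$ with $\mathbb E\rho(s_0,s_1)\le S$ such that, for all functions $f$ and states $s,s'$,

$$
|f(s)-f(s')|\le\rho(s,s')\,\|(I-P_\pi)f\|_{1,d}. \tag{3}
$$

Moreover, if $|f|\le\tau$, then for every integer $T\ge1$,

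$$
\mathbb E\bigl(f(s_T)-f(s_0)\bigr)^2\le2T\tau\,\|(I-P_\pi)f\|_{1,d}. \tag{4}
$$

*Proof.* By irreducibility, $\mathcal E(u)=\frac12\mathbb E(u(s_1)-u(s_0))^2$ is a positive definite quadratic form on functions modulo constants. Choose an orthonormal basis $e_1,\dots,e_{|\mathcal S|-1}$ and put

$$
\rho(s,s')=\tfrac12\sum_l\bigl(e_l(s)-e_l(s')\bigr)^2.
$$

Then $\mathbb E\rho(s_0,s_1)=|\mathcal S|-1$. The Cauchy–Schwarz inequality gives

$$
(u(s)-u(s'))^2\le2\rho(s,s')\,\mathcal E(u). \tag{5}
$$

Fix $s,s'$ and let $A=|f(s)-f(s')|$. After adding a constant to $f$, we may assume $f(s)=-f(s')$. Let $\psi$ be the projection of $\mathbb R$ onto $[-A/2,A/2]$, and let $\Psi$ be an antiderivative of $\psi$. Since $0\le\psi'\le1$ almost everywhere, for all real $v,w$,

$$
\Psi(w)-\Psi(v)-\psi(v)(w-v)=\int_v^w(\psi(z)-\psi(v))\,dz\ge\tfrac12(\psi(w)-\psi(v))^2.
$$

Substitute $v=f(s_0)$ and $w=f(s_1)$ and take expectations. The terms in $\Psi$ cancel by stationarity, leaving

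$$
\mathcal E(\psi\circ f)\le\mathbb E\bigl[\psi(f(s_0))\,(I-P_\pi)f(s_0)\bigr]\le\tfrac A2\|(I-P_\pi)f\|_{1,d}.
$$

Equation 5 with $u=\psi\circ f$ now gives Equation 3.

By stationarity, the left side of Equation 4 equals

$$
2\sum_{t=0}^{T-1}\mathbb E\bigl[f(s_0)\,(I-P_\pi)f(s_t)\bigr].
$$

Each expectation is at most $\tau\|(I-P_\pi)f\|_{1,d}$. □

**Lemma A.3.** Let $\xi$ be a score vector and $\phi_t=\mathbb E[\xi\mid s_0,s_t]$. Then

$$
\|\phi_1\|^2\le2\log\frac1{P_\pi(s_0,s_1)}
\qquad\text{and}\qquad
\sum_{t\ge1}\mathbb E\|\phi_t\|^2\le2\log S.
$$

*Proof.* Hoeffding's lemma, applied conditionally on $\omega$, gives

$$
\mathbb E[e^{\langle z,\xi\rangle}\mid s_0]\le e^{\|z\|^2/2}\qquad(z\in\mathbb R^N). \tag{6}
$$

By Jensen's inequality, $P_\pi(s,s')e^{\langle z,\phi_1(s,s')\rangle}\le e^{\|z\|^2/2}$. Choosing $z=\phi_1(s,s')$ proves the first claim.

By Equation 6 and the variational formula for relative entropy, the divergence of the law of $\xi$ given $(s_0,s_t)$ from its law given $s_0$ is at least

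$$
\sup_z\bigl\{\langle z,\phi_t\rangle-\|z\|^2/2\bigr\}=\|\phi_t\|^2/2.
$$

Write $\mathrm I$ for mutual information and $\mathrm H$ for entropy. Averaging, and then using data processing, the Markov property, and stationarity, we obtain

$$
\tfrac12\mathbb E\|\phi_t\|^2\le \mathrm I(\xi;s_t\mid s_0)\le \mathrm I(s_1;s_t\mid s_0)=\mathrm H(s_t\mid s_0)-\mathrm H(s_{t-1}\mid s_0).
$$

The sum over $t$ telescopes to at most $\log S$. □

### A.2 Proofs of Theorem 5.1 and Corollary 5.3 (Capacity Bound)

**Proposition A.4.** Under Assumption 3.1, let $h_1,\dots,h_N$ be the biases of any functions $\mathcal S\to[0,1]$. Every score vector satisfies

$$
\max_i\bigl(\mathbb E[\xi_ih_i(s_1)]\bigr)^2\le2m
\qquad\text{and}\qquad
\sum_i\bigl(\mathbb E[\xi_ih_i(s_1)]\bigr)^2\le400B.
$$

*Proof.* We have $|(I-P_\pi)h_i|\le1$. Since $\mathbb E[\xi_ih_i(s_0)]=0$, Lemma A.2 gives

$$
|\mathbb E[\xi_ih_i(s_1)]|\le\mathbb E|h_i(s_1)-h_i(s_0)|\le\min\{S,\sqrt{2\tau}\}.
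$$

This is the first claim.

For the second, fix a unit vector $\alpha\in\mathbb R^N$ and define

$$
\mathbf h=(\alpha_ih_i)_i,\qquad \mathbf g=(I-P_\pi)\mathbf h,\qquad \Delta_T=\mathbf h(s_T)-\mathbf h(s_0).
$$

Then $\|\mathbf g(s)\|\le1$ for all $s$. With $\rho=\rho(s_0,s_1)$, Lemma A.2 applied to each coordinate yields

$$
\|\Delta_1\|\le\rho,\qquad \mathbb E\|\Delta_T\|^2\le2T\tau. \tag{7}
$$

It suffices to show that

$$
Z:=\mathbb E\langle\xi,\mathbf h(s_1)\rangle=\mathbb E\langle\xi,\Delta_1\rangle\le20\sqrt B.
$$

*Case 1: $S^2\le\tau$.* Consider the closed convex set

$$
\mathcal K=\{z\in\mathbb R^N:\|\langle z,\mathbf g(\cdot)\rangle\|_{1,d}\le2\}.
$$

For each fixed $s$, conditional independence gives $\mathbb E[\langle\xi,\mathbf g(s)\rangle^2\mid\omega]\le1$. Hence $\|\langle\xi,\mathbf g(\cdot)\rangle\|_{1,d}$ has conditional mean at most one, and Markov's inequality gives $\mathbb P(\xi\in\mathcal K\mid\omega)\ge1/2$.

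Let $W=\operatorname{dist}(\xi,\mathcal K)$. Theorem 3.3, applied conditionally on $\omega$, yields $\mathbb Ee^{W^2/16}\le2$. Since $W^2\le32e^{W^2/32}$, for every $\lambda\ge0$,

$$
\mathbb E[W^2\mathbf 1_{W>\lambda}]\le64e^{-\lambda^2/32}.
$$

For any $z\in\mathcal K$, Equation 3 applied to $f=\langle z,\mathbf h\rangle$ gives $|\langle z,\Delta_1\rangle|\le2\rho$. This holds for all $z\in\mathcal K$ simultaneously, so we may choose the point nearest to $\xi$. Therefore

$$
\langle\xi,\Delta_1\rangle\le2\rho+W\|\Delta_1\|\le(2+\lambda)\rho+W\mathbf 1_{W>\lambda}\|\Delta_1\|.
$$

Take $\lambda^2=32\log(\tau/S^2)$. By Equation 7 and the Cauchy–Schwarz inequality,

$$
Z\le(2+\lambda)S+\sqrt{2\tau\cdot64S^2/\tau}\le(14+\lambda)S\le20S\sqrt\ell=20\sqrt B.
$$

*Case 2: $S^2>\tau$.* For every $T\ge1$, iterating $\mathbf h=\mathbf g+P_\pi\mathbf h$ gives

$$
\mathbf h(s_1)=\mathbb E\Bigl[\sum_{t=1}^{T-1}\mathbf g(s_t)+\mathbf h(s_T)\Bigm|s_1\Bigr].
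$$

The properties of a score vector then imply

$$
Z=\sum_{t=1}^{T-1}\mathbb E\langle\phi_t,\mathbf g(s_t)\rangle+\mathbb E\langle\phi_T,\Delta_T\rangle.
$$

By Lemma A.3, Equation 7, and the Cauchy–Schwarz inequality,

$$
Z\le\sqrt{2T\log S}+\sqrt{2\tau\,T\,\mathbb E\|\phi_T\|^2}.
$$

Since $\sum_{T\le\sqrt\tau}1/T\ge\frac12\log\tau$, Lemma A.3 provides a $T\le\sqrt\tau$ with

$$
T\,\mathbb E\|\phi_T\|^2\le4\log S/\log\tau.
$$

Using this $T$ and $\sqrt\tau\le\tau/\log\tau$, we get $Z\le3\sqrt{2\tau\log S/\log\tau}=3\sqrt B$. □

*Proof of Theorem 5.1.* For each $i$, choose $j(i)$ with $D_i=DI^{i\to j(i)}$. Apply Lemma A.1 and Proposition A.4 to the functions $h^{j(i)}$. □

*Proof of Corollary 5.3.* Choose a maximizing target $j(i)$ for each $i$, and put

$$
F_i=\mathbb E[h^{j(i)}(s_1)\mid s_0,a_0^i]-\mathbb E[h^{j(i)}(s_1)\mid s_0].
$$

By the policy gradient theorem, the derivative of $J^{j(i)}$ in the softmax coordinate $(s,a^i)$ is $d_\pi(s)\pi^i(s,a^i)F_i(s,a^i)$. The gradient thus has $\ell_1$-norm $\mathbb E|F_i|$.

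Define $\xi_i$ from $F_i$ as in Lemma A.1, now with $\omega=s_0$. This is a score vector because $\pi$ is a product policy. Since $\mathbb E|F_i|=2\mathbb E[\xi_ih^{j(i)}(s_1)]$, Proposition A.4 applies. □

### A.3 Proof of Theorem 5.2 (Attainability)

The next lemma supplies a transition rate that responds to many agents at once.

**Lemma A.5.** Consider a group of agents with binary actions that are flipped independently with probability $\theta$. Fix a joint action $a^*$ and weights $\beta_i\in[-1,1]$. There is a function $\Gamma(y)$ with

$$
0\le\Gamma\le6e^{\|\beta\|^2/4},\qquad \mathbb E[\Gamma\mid a^*]=1,
$$

whose mean changes by $(1-2\theta)\beta_i\chi_i$, for some $\chi_i\in[1/2,4/3]$, when agent $i$ alone switches its action. If $\beta_i=0$, then $\Gamma$ does not depend on $y^i$.

*Proof.* Expectations in this proof are under $a^*$. Define

$$
\Pi=\prod_i\Bigl(1+\beta_i\bigl(\mathbf 1\{y^i\ne a^{*i}\}-\theta\bigr)\Bigr),\qquad M=4e^{\|\beta\|^2/4}.
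$$

The factors are independent, lie in $[0,2]$, and have mean one and variance at most $\beta_i^2/4$. Hence $\mathbb E\Pi=1$ and $\mathbb E\Pi^2\le M/4$. The same holds for the product $\Pi_{-i}$ that omits factor $i$.

Since $\mathbb E(\Pi-M)_+\le\mathbb E\Pi^2/M\le1/4$, the number $\nu=\mathbb E\min\{\Pi,M\}$ lies in $[3/4,1]$. Set $\Gamma=\min\{\Pi,M\}/\nu$.

A switch by agent $i$ raises $\mathbb P(y^i\ne a^{*i})$ by $1-2\theta$. The corresponding change of $y^i$ changes $\min\{\Pi,M\}$ by $\beta_iV_i$, where $0\le V_i\le\Pi_{-i}$, with $V_i=\Pi_{-i}$ whenever $\Pi_{-i}\le M/2$. Consequently,

$$
1\ge\mathbb EV_i\ge1-2\mathbb E\Pi_{-i}^2/M\ge1/2.
$$

Take $\chi_i=\mathbb EV_i/\nu$. □

*Proof of Theorem 5.2.* Let $L=\lfloor\sqrt m\rfloor\ge2$ and $k_0=\lfloor k\rfloor\ge k/2$. The state space is $\mathbb Z_L^{k_0}$, which has at most $m^{k/2}=S$ elements.

Put $\beta_i=x_i/(2\sqrt m)$. Then $\beta_i^2\le1/4$ and $\sum_i\beta_i^2\le\ell k_0/2$. Assign the agents one at a time to $k_0$ groups, always choosing a group whose current sum of squared weights is smallest. Every final sum is at most $\ell/2+1/4\le\ell$.

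The policy always plays $0$. Each group has its own coordinate of the state and its own function $\Gamma$ from Lemma A.5, with $a^*=0$. Set

$$
p=\frac{e^{-\ell}}7=\frac{m}{7e\tau}.
$$

With probability $1/\tau$, the state restarts uniformly. Otherwise the coordinates move independently given $y$. Each moves by $+1$ with probability $p\Gamma(y)$, moves by $-1$ with probability $p$, and stays otherwise. These probabilities are valid because $p(1+6e^{\ell/4})<1$.

Let $\delta=2\pi/L$ and $\gamma=1-1/\tau$. An agent whose group has coordinate $n$ receives the reward $(1+\cos n\delta)/2$. Under the policy, the stationary distribution is uniform and $\cos n\delta$ is a mean-zero eigenfunction of $P_\pi$. The agent's bias is therefore

$$
h(n)=\frac{\cos n\delta}{2\mu},\qquad \mu=\frac1\tau+2\gamma p(1-\cos\delta).
$$

Since $L^2\ge m/4$, we have $1/\tau\le\mu\le10/\tau$.

Agent $i$ has no impact on agents in other groups. Its impact on any agent in its own group, including itself, is

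$$
\gamma p(1-2\theta)\beta_i\chi_i\cdot\frac1{2\mu L}\sum_{n\in\mathbb Z_L}|\cos((n+1)\delta)-\cos n\delta|.
$$

The sum is twice the range of $\cos n\delta$, so it lies in $[2,4]$. The factor $p/(\mu L)$ is within universal constant factors of $\sqrt m$. This proves both bounds. □

### A.4 Proof of Theorem 5.4 (Policy Changes)

*Proof.* For each $i$, choose a set $E_i\subset\mathcal S$ such that

$$
G_i=\sup_{\sigma^i}d_{(\sigma^i,\pi^{-i})}(E_i)-d_\pi(E_i).
$$

Consider the MDP that agent $i$ faces against $\pi^{-i}$, with reward $\mathbf 1_{E_i}$. All its policies are irreducible. By the average reward optimality equation (Puterman, 1994, Section 8.4), its optimal gain $J_i^*$ satisfies

$$
J_i^*+f_i(s)=\mathbf 1_{E_i}(s)+\max_{\hat a^i}Pf_i(s,\pi^{-i},\hat a^i)
$$

for some function $f_i$. After adding a constant, $f_i$ is the bias of a maximizing policy, so $|f_i|\le\tau$.

Let $u_i(s)=\max_{\hat a^i}Pf_i(s,\pi^{-i},\hat a^i)-P_\pi f_i(s)\ge0$. Then

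$$
(I-P_\pi)f_i=\mathbf 1_{E_i}-J_i^*+u_i.
$$

Averaging under the original distribution $d_\pi$ gives $\mathbb Eu_i(s_0)=G_i\le1$. It follows that

$$
\|(I-P_\pi)f_i\|_{1,d}\le2
\qquad\text{and}\qquad
G_i\le\mathbb E\operatorname{osc}_i(Pf_i).
$$

Take the score vector of Lemma A.1. For a nonnegative unit vector $\alpha$, define $\Delta=(\alpha_i(f_i(s_1)-f_i(s_0)))_i$. Then

$$
\sum_i\alpha_iG_i\le\frac4\eta\,\mathbb E\langle\phi_1,\Delta\rangle.
$$

Lemma A.2 gives $\mathbb E\|\Delta\|^2\le4\tau$ and $\mathbb E\|\Delta\|\le2\sqrt m$. We split the expectation at $p_0=1/(S\tau)$ and use Lemma A.3.

Transitions with $P_\pi(s_0,s_1)\ge p_0$ contribute at most $2\sqrt{2m\log(S\tau)}$. Since $p\log(1/p)$ increases on $(0,p_0]$, the remaining transitions satisfy

$$
\mathbb E\bigl[\|\phi_1\|^2\mathbf 1\{P_\pi(s_0,s_1)<p_0\}\bigr]\le2Sp_0\log(1/p_0)=\frac{2\log(S\tau)}{\tau}.
$$

By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{8\log(S\tau)}$. Taking the supremum over $\alpha$ completes the proof. □

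### A.5 Proof of Corollary 6.1 (Myopic Play)

*Proof.* (a) By Assumption 3.2, all policies induce kernels with the same support, so all are irreducible. Suppose agent $i$ changes its policy only in state $s$, where it now plays $\hat a^i$. By the performance difference identity, $J^i$ changes by a positive multiple of

$$
Q^i(s,\pi^{-i},\hat a^i)-\sum_a\pi(s,a)Q^i(s,a).
$$

In equilibrium this is nonpositive. Equation 1 then gives

$$
R^i(s,\pi^{-i},\hat a^i)-r^i(s)\le\sum_a\pi(s,a)\operatorname{osc}_i(Ph^i)(s,a).
$$

Hence $\operatorname{Reg}_i\le D_i$, and Theorem 5.1 applies.

(b) Against a myopic policy, no action earns agent $i$ more than $r^i(s)$ in expectation in state $s$. Thus

$$
J^i(\sigma^i,\pi^{-i})\le\sum_sd_{(\sigma^i,\pi^{-i})}(s)\,r^i(s)\le J^i(\pi)+G_i,
$$

and Theorem 5.4 applies. □

### A.6 Proof of Theorem 6.2 (Cooperation Threshold)

*Proof of (a).* In this game, $\operatorname{Reg}_i=c\,\mathbb P(a_0^i=1)$. By Corollary 6.1(a) and the Cauchy–Schwarz inequality, the cooperation rate is at most $C(c\theta)^{-1}\sqrt{B/N}$. □

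*Proof of (b).* We construct an equilibrium of the discounted game with $\gamma=1-1/\tau$ and then add restarts. We drop the additive constant $c$ from the rewards. Give the two members of each pair roles 1 and 2, and put

$$
w=b-c,\qquad \kappa=\varepsilon\min\{c,w\}/10\le1/20.
$$

We first treat one group of pairs that shares a counter $n\in\mathbb Z_L$. The value of $L$ is chosen in Step 4.

*Step 1: Actions and target values.* Let $\delta=2\pi/L$. In state $n$, write $z=(\cos n\delta,\sin n\delta)$ and $z^\perp=(-z_2,z_1)$. The target normalized values of the two roles are

$$
v_n=(w-2\kappa)(1,1)+\kappa z.
$$

Role 1 cooperates exactly when $z_2\ge\kappa$, and role 2 cooperates exactly when $z_1\ge\kappa$. Let $u_n\in\mathbb R^2$ be the resulting rewards. All coordinates of $u_n$ and $v_n$ lie in $[-c,b]$, so $\|u_n-v_n\|\le\sqrt2$. We claim that

$$
\langle z,u_n-v_n\rangle\ge\kappa. \tag{8}
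$$

If both roles cooperate, the left side is $2\kappa(z_1+z_2)-\kappa\ge\kappa$. In the other cases it suffices to prove $\langle z,u_n-(w,w)\rangle\ge5\kappa$, because $\|v_n-(w,w)\|\le4\kappa$.

- If only role 2 cooperates, this inner product is $cz_1-bz_2$. It is at least $c$ when $z_2\le0$. When $0<z_2<\kappa$, it is at least $c(1-\kappa)-b\kappa\ge c-\kappa$. Both bounds exceed $5\kappa$.
- If only role 1 cooperates, the argument is symmetric.
- If neither cooperates, it equals $-w(z_1+z_2)\ge w(|z_1|+|z_2|-4\kappa)\ge w/2\ge5\kappa$.

*Step 2: Mean transition probabilities.* Define

$$
p_n^\pm=\frac1{2\kappa(\tau-1)}\left(\frac{\langle z,u_n-v_n\rangle}{1-\cos\delta}\mp\frac{\langle z^\perp,u_n-v_n\rangle}{\sin\delta}\right).
$$

We have

$$
v_{n\pm1}-v_n=\kappa\bigl(-(1-\cos\delta)z\pm(\sin\delta)z^\perp\bigr).
$$

Substitution gives the Bellman equation

$$
v_n=(1-\gamma)u_n+\gamma\bigl[v_n+p_n^+(v_{n+1}-v_n)+p_n^-(v_{n-1}-v_n)\bigr]. \tag{9}
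$$

As $L\to\infty$, $1-\cos\delta$ has order $L^{-2}$ and $\sin\delta$ has order $L^{-1}$. Also, $|z_j^\perp|\ge\kappa$ whenever role $j$ cooperates. Together with Equation 8, this provides $K=K(\kappa)\ge1$ such that, for all $L\ge K$ and all $n$,

$$
\frac{L^2}{K\tau}\le p_n^\pm\le\frac{KL^2}{\tau},
\qquad
|(v_{n+1}-v_n)_j|\ge\frac1{KL}\ \text{ if role }j\text{ cooperates}. \tag{10}
$$

*Step 3: Incentives.* Let $K'=4K^2/(1-2\theta)$ and suppose $L\ge K'$. In state $n$, give each cooperating agent $i$ of role $j$ the weight

$$
\beta_i=-\frac{K'}L\operatorname{sgn}\bigl((v_{n+1}-v_n)_j\bigr).
$$

Give each defecting agent weight zero. Let $\Gamma_n$ be the function from Lemma A.5 for these weights and the prescribed joint action. The counter moves by $+1$ with probability $p_n^+\Gamma_n(y)$, moves by $-1$ with probability $p_n^-$, and stays otherwise. Step 4 verifies that these probabilities are valid.

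Since $\Gamma_n$ has mean one, Equation 9 shows that $v_n$ is the normalized discounted value in state $n$.

An agent who is told to defect does not affect the transition, so cooperating only costs it reward. An agent who is told to cooperate gains $(1-\gamma)c=c/\tau$ by defecting. By Lemma A.5 and Equation 10, its discounted continuation value then falls by at least

$$
\gamma\cdot\frac{L^2}{K\tau}\cdot\frac{(1-2\theta)K'}{2L}\cdot\frac1{KL}=\frac{2\gamma}\tau>\frac c\tau.
$$

Every agent's value therefore solves its discounted optimality equation, and no deviation is profitable.

*Step 4: Counting states and agents.* Choose $L=\lfloor\sqrt{m/(20K)}\rfloor$. If $K_0$ is large enough, then $L\ge K'$ and $L^2\ge m/(80K)$. Equation 10 gives

$$
p_n^\pm\le\frac{m}{20\tau}<\frac{e^{-\ell}}7.
$$

A group of at most $\lfloor2\ell L^2/K'^2\rfloor$ pairs has $\|\beta\|^2\le4\ell$. Hence $\Gamma_n\le6e^\ell$ and $p_n^+\Gamma_n+p_n^-<1$, as required.

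Use up to $k_0=\lfloor k\rfloor$ groups with independently updated counters. An agent's reward and the transition of its counter do not involve other groups, so Step 3 remains valid. There are at most $L^{k_0}\le S$ states, and the groups accommodate at least

$$
\frac{k_0\ell L^2}{K'^2}\ge\frac{B}{160KK'^2}
$$

pairs. This covers $N\le B/K_0$ when $K_0$ is large enough.

Finally, restart all counters at $0$ with probability $1/\tau$. The resulting chain is irreducible, since each counter can stay or move by $-1$ with positive probability. By Section 3.1, this is an equilibrium $(S,\tau)$-protocol in which every pair has average rewards $v_0$.

The coordinates of $v_0$ sum to $2w-3\kappa$. The total reward of a pair is $w$ times its number of cooperators. The cooperation rate is thus $1-3\kappa/(2w)\ge1-\varepsilon$. □

**Remark A.6.** In this equilibrium, an agent $i$ who always defects saves $c\,\mathbb P(a_0^i=1)$. It loses at most $bG_i$, because its partner's action is a function of the state. Hence $G_i\ge(c/b)\,\mathbb P(a_0^i=1)$. For large $S$ and $\tau$, take $\varepsilon=1/2$ and $N$ of order $B$ to obtain $\sum_iG_i^2=\Omega(B)$. When $\tau\ge S^3$, we have $B\ge m\log(S\tau)/4$, which proves the tightness claim after Theorem 5.4.
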